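# The Price of GPI in the Target: Sharp Sample Complexity of Successor Feature Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how quickly a new reinforcement learning (RL) task is learned with successor features (SFs) when generalized policy improvement (GPI) chooses the next action in the temporal-difference target, as it does in SFQL and SF-DQN. This choice is meant to accelerate learning, but it makes the update discontinuous. We determine its worst-case effect in the tabular setting with effective horizon $H$. With exact source SFs, the method converges from every initialization. Its sample complexity for accuracy $\varepsilon$ is $\widetilde\Theta(H^5/\varepsilon^2)$ per state-action pair, whereas ignoring the sources gives $H^4/\varepsilon^2$ with fresh samples and $H^3/\varepsilon^2$ with replay. The lower bound uses one exact source at distance $O(\varepsilon/H)$ from the target and covers arbitrary step sizes, batches and replay patterns. If the source SFs have error $\zeta$, the limiting error is $\Theta(H^2\zeta)$ in the worst case. Finally, a modified target learns from an exact source at distance $\Delta$ with $\widetilde O(H^3\Delta^2/\varepsilon^2)$ samples per pair, which is optimal.

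## 1 Introduction

An RL agent often meets several tasks that have the same dynamics and different rewards. Successor features (Dayan, 1993; Barreto et al., 2017) let it evaluate every stored policy under a new reward, and GPI combines these evaluations into a policy at least as good as each stored one.

GPI also has a second role. While the SF of the new task is being trained, GPI selects the action at which that SF is bootstrapped. Barreto et al. (2017) suggested that a good GPI policy may speed up this training. Zhang et al. (2024) analyzed the resulting algorithm, SF-DQN, and gave a local convergence bound that improves as the source approaches the target.

**Focus of this paper.** We ask whether an update with GPI in its target finds the optimal Q-function globally, and whether it needs fewer samples than the same update without GPI. Both questions already arise for a table. The stored SFs help select the next action, but only the current SF evaluates it, so the usual contraction argument fails.

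**Contributions.** To our knowledge, these are the first global sample complexity bounds for this update.

**(C1) Global convergence.** The update converges when the sources are exact. With source error $\zeta$, its limiting error is at most $2H^2\zeta$, and this order is attained.

**(C2) A sharp sample complexity that shows negative transfer.** The update needs $\widetilde\Theta(H^5/\varepsilon^2)$ samples per pair. Thus an exact, almost identical source can cost a factor $H$ with fresh samples and a factor $H^2$ with replay.

**(C3) A target with the optimal transfer rate.** Two changes to the target give a sample complexity quadratic in the task distance, with a matching lower bound for all estimators.

### 1.1 Related Works

**Successor features in RL.** Barreto et al. (2017, 2018) bound the loss of the GPI policy before training on the new task. Reinke & Alameda-Pineda (2023) prove tabular convergence when the next action is greedy for the current table alone, in which case the projected iterates are those of Q-learning. Zhang et al. (2024) include GPI in the target and treat deep networks initialized near the optimum. Shrirao et al. (2026) study a full-gradient variant and prove convergence to stationary points of a Bellman objective when the limit set has no ties. None of these results gives a global rate or a lower bound for the GPI target.

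**Sample complexity of Q-learning.** Up to logarithms, estimating $Q^\star$ takes $H^3/\varepsilon^2$ samples per pair (Azar et al., 2013), and synchronous Q-learning takes $H^4/\varepsilon^2$ (Li et al., 2024). The latter lower bound comes from overestimation. Separating selection from evaluation is known to cause underestimation in double Q-learning (van Hasselt, 2010).

**Prior values in the target.** Our modified target combines two known devices. One is clipping by known value bounds (Kim et al., 2022; Adamczyk et al., 2024). The other is recentering at a reference function (Sidford et al., 2018; Wainwright, 2019), which here amounts to potential-based shaping (Ng et al., 1999).

## 2 Preliminaries

**Markov decision process.** Consider a finite MDP with kernel $P$, discount $\gamma\in[1/2,1)$ and horizon $H=1/(1-\gamma)$. Action sets may depend on the state, and $M$ is the number of state-action pairs. We write $Q^\pi,V^\pi,Q^\star,V^\star$ for values in the target task and $\|\cdot\|$ for the supremum norm. The letters $c,C$ denote positive universal constants.

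**Successor feature.** Given $\phi(s,a)\in\mathbb R^d$, the target reward is $r=\phi^\top w$ and the source rewards are $r_j=\phi^\top w_j$ for $j\le n$. The SF of a policy is
$$\psi^\pi(s,a)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\phi(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big].$$
The task distance is $\Delta=\min_j\|r-r_j\|$.

**Generalized policy improvement.** The *library* holds estimates $\hat\psi_j$ of $\psi^{\pi_j}$, where $\pi_j$ is optimal for $r_j$. Define
$$B(s,a)=\max_j\hat\psi_j(s,a)^\top w,\qquad b(s)=\max_aB(s,a),\qquad \beta(s)=\arg\max_aB(s,a).$$
Ties are always broken by a fixed order of the actions. We call $\beta$ the zero-shot policy.

## 3 Problem Formulation and Algorithm

**Problem formulation.** The goal is to estimate $Q^\star$ from a frozen library and $N$ independent next states $s_l(s,a)\sim P(\cdot\mid s,a)$ for each pair. Write $(P_lV)(s,a)=V(s_l(s,a))$.

**Schedules.** A *schedule* is a nonnegative array $(\alpha_{t,l})_{t\le T,\,l\le N}$, chosen independently of the data, with $\eta_t:=\sum_l\alpha_{t,l}\le1$. It gives the weight of sample $l$ in step $t$. Put $\tau_t=\eta_1+\dots+\eta_t$.

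Schedules describe step sizes, mini-batches and any pattern of sample reuse. They also cover target tables, because consecutive steps that take both action and value from one frozen table combine into a single step. Two schedules are basic:

- *Streaming:* $T=N$ and $\alpha_{t,l}=\eta\mathbf 1\{l=t\}$. Set $\omega=\eta$.
- *Replay:* $\alpha_{t,l}=1/N$. Set $\omega=1/N$.

### 3.1 Successor feature learning with GPI

For a table $Q$, let
$$a_Q(s)=\arg\max_a\max\{B(s,a),Q(s,a)\},\qquad V_Q(s)=Q(s,a_Q(s)).$$
With $Q_t=\psi_t^\top w$, the tabular SF-DQN step is
$$\psi_t(s,a)=(1-\eta_t)\psi_{t-1}(s,a)+\sum_l\alpha_{t,l}\big[\phi(s,a)+\gamma\psi_{t-1}(s_l,a_{Q_{t-1}}(s_l))\big].\tag{1}$$
Taking the inner product with $w$ gives
$$Q_t=(1-\eta_t)Q_{t-1}+\sum_l\alpha_{t,l}\big[r+\gamma P_lV_{Q_{t-1}}\big].\tag{2}$$
Without the library, (2) is Q-learning.

In the *asynchronous* version, each pair uses a fresh next state and its own step size $\eta_t(s,a)\in[0,1]$. This step size is determined by the past and is zero when the pair is not visited.

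### 3.2 An anchored target

Let source $j$ attain $\Delta$, and put $\hat Q_j=\hat\psi_j^\top w_j$ and $\hat V_j=\max_a\hat Q_j$. Starting from $Q_0=\hat Q_j$, set
$$Q_t=(1-\eta_t)Q_{t-1}+\sum_l\alpha_{t,l}\Big[r-r_j+\hat Q_j+\gamma P_l\big(\max\{b,\max_aQ_{t-1}\}-\hat V_j\big)\Big].\tag{3}$$
This update bootstraps from whichever table wins the GPI comparison, and it subtracts the temporal-difference (TD) error of the nearest source.

## 4 Theoretical Results

### 4.1 Summary of Major Theoretical Findings

**Table 1.** Worst-case samples per pair with an exact library, up to logarithms, and the additional error caused by library error $\zeta$.

| Method | Streaming | Replay | Error from the library |
|---|---|---|---|
| No transfer (known) | $H^4/\varepsilon^2$ | $H^3/\varepsilon^2$ | none |
| GPI target (1) | $H^5/\varepsilon^2$ | $H^5/\varepsilon^2$ | $\Theta(H^2\zeta)$ |
| Anchored target (3) | at most $H^4\Delta^2/\varepsilon^2$ | $H^3\Delta^2/\varepsilon^2$ | at most $2H\zeta$ |

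**(T1) GPI multiplies an evaluation error by at most $H$.** When the current table undervalues the zero-shot policy by $x$, the library can suppress improvements of size at most $x$ at each state.

**(T2) This factor is attained.** Suppressed improvements can accumulate along a path of length proportional to $H$. The cause can be sampling noise or an error in one library entry.

**(T3) The loss is avoidable.** The anchored target uses the same library and attains the optimal rate.

### 4.2 Assumptions

**Assumption 1.** The features and weights are known, and $r,r_1,\dots,r_n$ take values in $[0,1]$.

**Assumption 2.** For each $j$ and each $u\in\{w,w_j\}$, we have $\|(\hat\psi_j-\psi^{\pi_j})^\top u\|\le\zeta$.

For $u=w$, Assumption 2 is the accuracy condition of Barreto et al. (2017). The library is *exact* if $\zeta=0$.

### 4.3 Main Theoretical Findings

#### 4.3.1 Convergence analysis with GPI

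Theorem 1 needs neither an action gap nor a good initialization.

**Theorem 1 (Global convergence and rate).**

(a) *In the asynchronous version, suppose that $\sum_t\eta_t(s,a)=\infty$ and $\sum_t\eta_t(s,a)^2<\infty$ almost surely for every pair. From any initialization, almost surely,*
$$Q^\star-2H^2\zeta\le\liminf_tQ_t\le\limsup_tQ_t\le Q^\star .$$
*If $\zeta=0$ and the optimal policy $\pi^\star$ is unique, then $\psi_t\to\psi^{\pi^\star}$.*

(b) *Let $0\le Q_0\le H$, $\varepsilon,\delta\in(0,1]$, $\iota=\log(8MT/\delta)$ and $\tau_T\ge CH\log(H/\varepsilon)$. Use streaming with $\eta\le c\varepsilon^2/(H^4\iota)$, or replay with $N\ge CH^5\iota/\varepsilon^2$. With probability at least $1-\delta$,*
$$\|Q_T-Q^\star\|\le\varepsilon+2H^2\zeta .$$

In both cases, $N=\widetilde O(H^5/\varepsilon^2)$ suffices.

#### 4.3.2 Negative transfer with GPI

The next theorem shows that no schedule improves the exponent.

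**Theorem 2 (Lower bound for every schedule).** *Let $H\ge C$ and $e^{-cH}\le\varepsilon\le1$. There is an MDP with $d=3$, at most two actions per state, at most $(H/\varepsilon)^C$ states, and one exact source with $\|w-w_1\|_2=\Delta\le C\varepsilon/H$, such that the following holds. For every $N\le cH^5/\varepsilon^2$, every $T$ and every schedule, with probability at least $0.99$:*

(a) *If $Q_0\le B$, then $\max_{s,a}(Q^\star-Q_T)(s,a)>\varepsilon$.*

(b) *If $Q_0\le H$ and $\tau_T\ge CH\log(H/\varepsilon)$, the same inequality holds. Moreover, the final GPI policy $a_{Q_T}$ loses more than $\varepsilon$ at some state.*

*For streaming with $\eta\le1/4$ and for replay with $N\ge H$, an MDP with $O(H)$ states suffices.*

**Remark 1 (Initialization).** Part (a) includes the zero table and the warm start $\psi_0=\hat\psi_1$. Part (b) includes $\psi_0=\psi^{\pi^\star}$. An optimistic initialization combined with early stopping is not covered.

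**Remark 2 (Task distance).** An exact library satisfies $\|B-Q^\star\|\le2H\Delta$. Hence $\varepsilon/H$ is the smallest order of distance at which any learning is needed.

**Theorem 3 (Permanent error from an inexact source).** *Let $H\ge20$ and $0<\zeta\le1/H$. There is a deterministic MDP with $O(H)$ states and one source, with $\Delta=H\zeta/10$, whose stored SF is off by $\zeta$ in a single entry and which has the following property. From every initialization and under every schedule with $\tau_t\to\infty$,*
$$Q_t\to Q^\beta\qquad\text{and}\qquad\|Q^\beta-Q^\star\|\ge H^2\zeta/1600 .$$

**Remark 3.** In this example, training returns to the zero-shot policy even when it starts at the optimum.

#### 4.3.3 Improved performance with the anchored target

Theorem 4 shows what a nearby source is worth when the target uses it well.

**Theorem 4 (Optimal transfer).**

(a) *Let $0<\varepsilon\le H\Delta$. Run (3) with streaming or replay, where $\omega\le\varepsilon^2/(576H^3\Delta^2\iota)$ and $\tau_T\ge H\log(2H\Delta/\varepsilon)$. With probability at least $1-\delta$, we have $\|Q_T-Q^\star\|\le\varepsilon+2H\zeta$.*

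(b) *Let $0<\Delta\le1$ and $0<\varepsilon\le H\Delta/100$. Any estimator that is $\varepsilon$-accurate with probability $3/4$ on all instances with an exact source at distance $\Delta$ needs $N\ge cH^3\Delta^2/\varepsilon^2$.*

**Remark 4.** On the instance of Theorem 2, update (3) with replay needs $\widetilde O(H)$ samples per pair, while update (1) needs $\Omega(H^5/\varepsilon^2)$.

### 4.4 Technical Challenges, and Comparison with Existing Works

**Beyond Q-learning: persistence of the noise.** A single negative fluctuation does little harm. It must last long enough for the library to take control of a whole path. Under arbitrary sample reuse, the noise is neither a martingale nor Markov. We control it through monotonicity in the samples and a persistence bound for sums of random signs.

**Beyond local analysis: small action gaps.** Zhang et al. (2024) assume that the deviation of the greedy policy from $\pi^\star$ is at most a small multiple of the parameter error. The instance of Theorem 2 has action gaps of order $\varepsilon/H$ and lies outside that assumption. It shows that their acceleration does not extend to general MDPs.

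## 5 Conclusions

With an exact library, GPI in the target preserves convergence but raises the worst-case horizon exponent to five. Bootstrapping from the winning table and recentering at the nearest source removes this cost. Our results concern tables and frozen libraries. The finite-sample bounds use one data-independent schedule for all pairs, and we have not optimized constants, including the large exponent in the state count of Theorem 2. Rates along a single trajectory remain open.

---

# Appendix

Appendix A collects tools. Appendices B–D prove the theorems, and Appendices E and F prove the lemmas.

## A Notations and preliminary results

We use the following standard facts.

- **Stochastic approximation** (Bertsekas & Tsitsiklis, 1996). Under the conditions of Theorem 1(a), Q-learning converges to $Q^\star$, and TD evaluation of a fixed policy $\pi$ converges to $Q^\pi$, almost surely.
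- **Freedman's inequality** (1975). A martingale started at zero, with increments bounded by $R$ and predictable variation at most $\Sigma$, has modulus at most $\sqrt{2\Sigma\iota}+R\iota$ with probability at least $1-2e^{-\iota}$.
- **Harris's inequality** (1960). Decreasing events of independent real random variables are positively correlated.
- **Gaussian comparison** (Ledoux & Talagrand, 1991). The expected maximum of linear forms in independent signs is at most $\sqrt{\pi/2}$ times its Gaussian counterpart. Of two centered Gaussian processes, the one with larger increment variances has the larger expected maximum (Sudakov–Fernique).

**Lemma 1 (Error of a monotone iteration).** *Let $\lambda>0$, let $\rho\le\lambda$ be a reward table, and let $\mathcal A'(s)$ be nonempty sets of actions. Suppose that*
$$D^\star=\rho+\gamma PW,\qquad W(s)=\max_{a\in\mathcal A'(s)}D^\star(s,a)\in[0,H\lambda].$$
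*Fix $o\le W$, possibly $-\infty$, and put $\mathcal VD(s)=\max\{o(s),\max_{a\in\mathcal A'(s)}D(s,a)\}$. Under streaming or replay, let*
$$D_t=(1-\eta_t)D_{t-1}+\sum_l\alpha_{t,l}[\rho+\gamma P_l\mathcal VD_{t-1}].$$
*If $\theta:=\sqrt{H\omega\iota}\le1/2$, then with probability at least $1-\delta/4$, for all $t\le T$,*
$$\|D_t-D^\star\|\le e^{-\tau_t/H}\|D_0-D^\star\|+6\theta H\lambda .$$

Let $U_t$ denote Q-learning and $L_t$ the TD evaluation of $\beta$. Both use the same initialization, samples and steps as $Q_t$.

**Lemma 2 (Pathwise comparison).** *Put $J_t=U_t-Q_t$ and $\kappa_t=2H\zeta+\|L_t-Q^\beta\|$. Then $L_t\le Q_t\le U_t$ and $\max_aQ_t-V_{Q_t}\le\kappa_t$. Moreover, entrywise,*
$$J_t\le(1-\eta_t)J_{t-1}+\eta_t\gamma(\|J_{t-1}\|+\kappa_{t-1}).\tag{4}$$
*The same holds in the asynchronous version.*

## B Proof of Theorem 1

**Part (a).** Since $U_t\to Q^\star$ and $L_t\to Q^\beta$, the sequence $J_t$ is bounded and $\kappa_t\to2H\zeta$. Let $x=\limsup\|J_t\|$. The step sizes of each pair have infinite sum, so (4) gives $x\le\gamma(x+2H\zeta)$. Hence $x\le2H^2\zeta$, which proves the first claim.

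If $\zeta=0$, then $Q_t\to Q^\star$, and $V_{Q_t}\to V^\star$ by Lemma 2. Uniqueness of $\pi^\star$ forces $a_{Q_t}=\pi^\star$ eventually. From then on, consider any coordinate of the difference between $\psi_t$ and the TD iterate for $\psi^{\pi^\star}$. Its absolute value satisfies (4) with $\kappa=0$, so it tends to zero.

**Part (b).** All three iterations stay in $[0,H]$. Apply Lemma 1 with $\lambda=1$ and $o=-\infty$, once with all actions and once with $\mathcal A'(s)=\{\beta(s)\}$. The first application gives $\|U_T-Q^\star\|\le\varepsilon/3$. With $e_t=L_t-Q^\beta$, we claim that
$$\|e_t\|\le\varepsilon/(3H)\qquad\text{for }\lfloor T/2\rfloor\le t\le T.\tag{5}$$
For replay, (5) is the second application.

For streaming, that application gives $\|e_t\|\le1$ for $t\ge t'=\lfloor T/4\rfloor$. We sharpen this with the total-variance argument of Azar et al. (2013) and Li et al. (2024). Let $P^\beta$ be the kernel on pairs under $\beta$, and let $K=(1-\eta)I+\eta\gamma P^\beta$. Then
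$$e_t=K^{t-t'}e_{t'}+\eta\sum_{u=t'+1}^tK^{t-u}n_u,\qquad n_u=\gamma(P_u-P)L_{u-1}(\cdot,\beta(\cdot)).$$
Multiply $n_u$ by $\mathbf 1\{\|e_{u-1}\|\le1\}$, which changes nothing on the event already obtained. Its conditional variance is then at most $2\mathsf v+2$ entrywise, where
$$\mathsf v=\gamma^2P^\beta(Q^\beta)^2-(Q^\beta-r)^2\le2H-(I-\gamma P^\beta)(Q^\beta)^2 .$$
In particular, $(I-\gamma P^\beta)^{-1}\mathsf v\le2H^2$.

The powers of $K$ are substochastic, and $\eta\sum_{i\ge0}K^i=(I-\gamma P^\beta)^{-1}$. By Jensen's inequality, each coordinate of the martingale sum has predictable variation at most $\eta(4H^2+2H)\le5\eta H^2$. Its increments are at most $\eta H$. Freedman's inequality and a union bound give, with additional failure probability $\delta/4$,
$$\|e_t\|\le e^{-\eta(t-t')/H}+H\sqrt{10\eta\iota}+\eta H\iota .$$
This proves (5).

Finally, iterating (4) from $\lfloor T/2\rfloor$ yields
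$$\|J_T\|\le He^{-\tau_T/(2H)}+H\big(2H\zeta+\varepsilon/(3H)\big)\le2\varepsilon/3+2H^2\zeta .\qquad\blacksquare$$

## C Proofs of Theorems 2 and 3

In this appendix and Appendix F, we subtract $1/2$ from rewards and $H/2$ from all values, including $B$. Recursion (2) is unchanged.

**The chain.** Take a state $z$, also labeled $0$, whose optimal value is $0$ in both tasks. Attach states $1,\dots,2m$, each with two actions. Fix $g>0$.

- *Exit* moves to $z$ with reward $0$.
- *Go* moves from $i$ to $i-1$. Its source reward is $-g$. Its target reward is $3g$ for odd $i$ and $-g$ for even $i$.

Three features suffice. The first is the uncentered reward common to both tasks, equal to $1/2$ on the chain. The others indicate *go* at odd and at even states. Then $w_1=(1,-g,-g)$, $w=(1,3g,-g)$ and $\Delta=4g$.

The source policy always exits. Hence $B(i,\mathrm{exit})=0$, and $B(i,\mathrm{go})$ equals the target reward of *go*. So $b\ge0$ on the chain, and at even states $b=0$ and $\beta=\mathrm{exit}$.

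**Lemma 3 (Amplification).** *Let $H\ge20$ and $2m\le H/10$.*

(i) *$Q^\star(2i,\mathrm{go})>ig$ for $1\le i\le m$.*

(ii) *Suppose that $Q_{t_1}\le R-9g$ on the chain for some $R\ge0$, and that $V_{Q_t}(z)\le-10g$ for $t_1\le t<T$. Then, for $1\le i\le2m$,*
$$\max_aQ_T(i,a)\le-5g+4^iRe^{-(\tau_T-\tau_{t_1})/2}.$$

**The noisy state.** A *noisy* $z$ has one action, with reward $0$. It moves to each of two absorbing states $z^\pm$ with probability $1/(2H)$ and otherwise stays. The states $z^\pm$ have one action, with rewards $\pm1/2$. Let $\xi_t$ be the iterate at $z$ when these three states start at their true values.

Put $k=\lfloor10^{-5}H\rfloor$, and assume $k\ge2$. When $\tau_T\ge10k$, let $t_1$ be the last time with $\tau_T-\tau_{t_1}\ge8k$, and let $t_0$ be the last time with $\tau_{t_1}-\tau_{t_0}\ge k$. Then $\tau_T-\tau_{t_0}\le9k+2\le10k$.

**Lemma 4 (Persistent underestimation).** *There are universal $c_1,C_1>0$ such that, for every schedule with $\tau_T\ge10k$,*
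$$\mathbb P\Big(\xi_t\le-\frac{c_1H}{\sqrt{1+N/H}}\ \text{ for all }t_1\le t\le T\Big)\ge(HN)^{-C_1}.$$
*For streaming with $\eta\le1/4$ and replay with $N\ge H$, the probability is at least $c_1$.*

**Proof of Theorem 2.** Set $g=\varepsilon/k$ and $m=40k$. The MDP is a disjoint union of chains. In one of them, $z$ is absorbing with reward $0$. Each of the others has its own noisy $z$. For small $c$ and large $H$, all uncentered rewards lie in $[0,1]$, and the hypotheses give
$$9g\le H/2,\qquad He^{-k}\le g,\qquad \frac{c_1H}{\sqrt{1+N/H}}\ge11g.\tag{6}$$

Suppose first that $\tau_T<10k$, which can occur only in part (a). On the noiseless component, $Q_0\le3g$ and all rewards are at most $3g$. Induction gives $Q_T\le3g+3g\tau_T\le33kg$. Since $Q^\star(2m,\mathrm{go})>40kg$, the error exceeds $\varepsilon$.

Now let $\tau_T\ge10k$. On $\{z,z^+,z^-\}$, the recursion is affine, with nonnegative coefficients summing to $1-\eta_t/H$, and $B$ is the true value. In part (a), this gives $Q_t(z)\le\xi_t$. In part (b), it gives $Q_t(z)\le\xi_t+He^{-\tau_t/H}\le\xi_t+g$ for $t\ge t_1$.

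On the event of Lemma 4, we therefore have $Q_t(z)\le-10g$ throughout $[t_1,T]$. All centered iterates are at most $H/2$, so Lemma 3 applies with $R=H$. By (6),
$$\max_aQ_T(2k,a)\le-5g+16^kHe^{-4k}\le-4g<0 .$$
But $Q^\star(2k,\mathrm{go})>kg=\varepsilon$. Moreover, $a_{Q_T}$ exits at $2k$ and has value $0$ there.

The components use independent samples. With $\lceil5/p\rceil$ noisy components, where $p$ is a lower bound on the probability in Lemma 4, the event occurs in at least one with probability at least $1-e^{-5}>0.99$. Since $N\le H^5/\varepsilon^2$, we may take $p=(H^6/\varepsilon^2)^{-C_1}$ for all schedules. For the two basic schedules, take $p=c_1$. $\blacksquare$

**Proof of Theorem 3.** Use one chain with $m=\lfloor H/20\rfloor$ and $g=H\zeta/40$. Give $z$ two self-loops, *good* and *bad*, with rewards $0$ and $-\zeta/2$ in both tasks. Store the exact source SF, except that its first coordinate at $(z,\mathrm{bad})$ is increased by $\zeta$. Then $b(z)=\zeta/2$ and $\beta(z)=\mathrm{bad}$.

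The rewards at $z$ are nonpositive, so $\limsup_t\max_aQ_t(z,a)\le0<b(z)$. Thus *bad* is eventually always selected, and $V_{Q_t}(z)\to-H\zeta/2=-20g$. By Lemma 3(ii), eventually $\max_aQ_t<0\le b$ on the whole chain. From then on $a_{Q_t}=\beta$ everywhere, so $Q_t\to Q^\beta$. At $(2m,\mathrm{go})$, the limiting error exceeds $mg\ge H^2\zeta/1600$. $\blacksquare$

## D Proof of Theorem 4

**Part (a).** First let $\zeta=0$, and write $Q_j^\star,V_j^\star$ for the optimal source values. The table $D_t=Q_t-V_j^\star+H\Delta$ follows the recursion of Lemma 1 with all actions allowed and
$$\rho=r-r_j+\Delta+Q_j^\star-V_j^\star\le2\Delta,\qquad o=b-V_j^\star+H\Delta .$$
The Bellman equations give $D^\star=Q^\star-V_j^\star+H\Delta$ and $W=V^\star-V_j^\star+H\Delta$.

Since $\|Q^\star-Q_j^\star\|\le H\Delta$, we have $0\le W\le2H\Delta$ and $\|D_0-D^\star\|\le H\Delta$. Also $o\le W$, because $b\le V^\star$. Lemma 1, with $\lambda=2\Delta$ and $\theta\le\varepsilon/(24H\Delta)$, bounds the error by $\varepsilon/2+\varepsilon/2$.

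For general $\zeta$, compare with the run that uses the exact library on the same samples. The initial tables differ by at most $\zeta$. If the current tables differ by at most $2H\zeta$, their targets differ by at most $2\zeta+2\gamma H\zeta=2H\zeta$. Induction completes the proof.

**Part (b).** At a state $x$, the action *quit* moves to an absorbing state. The action *try* moves there with probability $p$ and otherwise stays. Let
$$\phi=(1,\mathbf 1\{\mathrm{try}\}),\qquad w_1=(1/2,-\Delta/2),\qquad w=(1/2,\Delta/2).$$
The source policy quits, so its SF is $\phi+\gamma H(1,0)$ for every $p$. In the target task,
$$Q^\star(x,\mathrm{try})=\frac H2+\frac{H\Delta}{2(1+\gamma Hp)} .$$
Compare $p=1/H$ with $p=(1-u)/H$, where $u=48\varepsilon/(H\Delta)<1/2$. The two values differ by at least $H\Delta u/16=3\varepsilon$. The Kullback–Leibler divergence per sample is at most the $\chi^2$ divergence, which is at most $2u^2/H$. An accurate estimator forces the two sample laws to have total variation distance at least $1/2$. Pinsker's inequality then gives $N\ge H/(4u^2)$. $\blacksquare$

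## E Proof of lemmas in Appendix A

### E.1 Proof of Lemma 1

Put $R=H\lambda$ and $\Lambda=R/\theta$. On $[0,R]$, define $f_\pm(x)=\pm\Lambda\log(1\pm x/\Lambda)$. Both functions vanish at $0$. The function $f_+$ is concave with $1-\theta\le f_+'\le1$, and $f_-$ is convex with $1\le f_-'\le1+2\theta$.

**Concentration.** Let $\bar P_0=P$ and $\bar P_t=(1-\eta_t)\bar P_{t-1}+\sum_l\alpha_{t,l}P_l$. This is a convex combination of $P$ and the $P_l$, in which $P_l$ has weight $p_l\le\omega$.

We use the product argument familiar from betting bounds (Waudby-Smith & Ramdas, 2024). Fix a pair and let $\mu=PW(s,a)$. For either sign, the variables $Z_l=(\Lambda\pm W(s_l))/(\Lambda\pm\mu)$ are positive and independent, with mean one. So $\mathbb E\prod_lZ_l^{p_l/\omega}\le1$ by Jensen's inequality. By Markov's inequality, $\sum_lp_l\log Z_l\le\omega\iota$ except with probability $e^{-\iota}$.

Apply Jensen's inequality to the part of $\bar P_t$ carried by $P$, and note that $\Lambda\omega\iota=\theta\lambda$. With probability at least $1-\delta/4$, for all $t\le T$,
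$$\bar P_tf_+(W)\le f_+(PW)+\theta\lambda,\qquad \bar P_tf_-(W)\ge f_-(PW)-\theta\lambda .\tag{7}$$

**Upper bound.** Set $F=f_+(W)+\theta R\ge W$ and $G_t=\rho+\gamma\bar P_tF$. For $a\in\mathcal A'(s)$, we have $W(s)-\gamma\mu\ge\rho(s,a)$. The mean value theorem and $\rho\le\lambda$ give
$$f_+(W(s))-f_+(\gamma\mu)\ge\rho(s,a)-\theta\lambda ,$$
whatever the sign of $\rho(s,a)$. Concavity gives $\gamma f_+(\mu)\le f_+(\gamma\mu)$. Together with (7) and $o\le F$, these imply $\mathcal VG_t\le F+2\theta\lambda$.

Next,
$$D_t-G_t=(1-\eta_t)(D_{t-1}-G_{t-1})+\gamma\sum_l\alpha_{t,l}P_l(\mathcal VD_{t-1}-F).$$
The map $\mathcal V$ is monotone and nonexpansive. Hence $y_t=\|(D_t-G_t)_+\|$ satisfies $y_t\le(1-\eta_t/H)y_{t-1}+2\eta_t\theta\lambda$, and so $y_t\le e^{-\tau_t/H}y_0+2\theta R$. Finally, $G_0\ge D^\star$, and $G_t\le D^\star+2\theta R$ by (7). This proves the upper bound.

**Lower bound.** Now set $F=f_-(W)-2\theta R\le W$, and define $G_t$ as before. For an action attaining $W(s)$, we have $W(s)-\gamma\mu=\rho(s,a)$, so
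$$f_-(W(s))-f_-(\gamma\mu)\le\rho(s,a)+2\theta\lambda .$$
Convexity and (7) give $\mathcal VG_t\ge F-3\theta\lambda$. Since $G_0\le D^\star$, the same recursion gives
$$\|(G_t-D_t)_+\|\le e^{-\tau_t/H}\|D_0-D^\star\|+3\theta R .$$
Also $G_t\ge D^\star-3\theta R$ by (7). $\blacksquare$

### E.2 Proof of Lemma 2

We first repeat the GPI argument of Barreto et al. (2017). By Assumption 2, $Q^{\pi_j}\le r+\gamma P(b+\zeta)$ for every $j$, so $B\le r+\gamma Pb+2\zeta$. Evaluating at $\beta$ and iterating gives $b\le V^\beta+2H\zeta$.

For any $Q$ and $s$, either $a_Q(s)$ is greedy for $Q$, or $a_Q(s)=\beta(s)$ and $\max_aQ(s,a)\le b(s)$. Therefore
$$Q(s,\beta(s))\le V_Q(s)\le\max_aQ(s,a)\le V_Q(s)+\big(b(s)-Q(s,\beta(s))\big)_+ .$$
The first two inequalities give $L_t\le Q_t\le U_t$ by induction. The last then gives $\max_aQ_t-V_{Q_t}\le\kappa_t$. Consequently $\max_aU_t-V_{Q_t}\le\|J_t\|+\kappa_t$, and subtracting the two updates proves (4). $\blacksquare$

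## F Proof of lemmas in Appendix C

### F.1 Proof of Lemma 3

(i) Following *go* from $2i$ to $z$ earns $\sum_{u<i}\gamma^{2u}(3\gamma-1)g$. This exceeds $ig$, because $\gamma^{2m}\ge0.9$ and $3\gamma-1\ge1.85$.

(ii) Let $E_{i,t}=4^iR\prod_{t_1<u\le t}(1-\eta_u/2)$. We prove by induction on $t$ that
$$Q_t(i,\mathrm{exit})\le-9g+E_{0,t},\qquad Q_t(i,\mathrm{go})\le-5g+E_{i,t}.\tag{8}$$
This holds at $t_1$. Assume it at some $t<T$. Then $V_{Q_t}(i)\le\max_aQ_t(i,a)\le-5g+E_{i,t}$ for all $i\ge1$. For even $i$, we claim that
$$V_{Q_t}(i)\le-9g+2E_{i,t}.\tag{9}$$
For $i=0$, this follows from the hypothesis. If $i\ge2$ and $E_{i,t}<5g$, then $\max_aQ_t(i,a)<0=b(i)$, so GPI selects *exit* and (8) gives (9). If $E_{i,t}\ge5g$, then $-5g+E_{i,t}\le-9g+2E_{i,t}$.

Since $\gamma\ge0.95$, the targets in step $t+1$ obey the following bounds.

- For *exit*, the target is at most $-10\gamma g\le-9g$.
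- For *go* at odd $i$, it is at most $3g-9\gamma g+2E_{i-1,t}\le-5g+E_{i,t}/2$.
- For *go* at even $i$, it is at most $-g-5\gamma g+E_{i-1,t}\le-5g+E_{i,t}/2$.

Averaging with weight $\eta_{t+1}$ proves (8) at $t+1$. $\blacksquare$

### F.2 Proof of Lemma 4

We need one auxiliary fact.

**Lemma 5 (Persistence).** *Let $0\le v_0\le v_1\le\dots\le v_n$ coordinatewise, with $v_0\ne0$, and let $\sigma$ have independent uniform signs. Then*
$$\mathbb P\big(\langle v_i,\sigma\rangle\le-\|v_0\|_2/4\ \text{ for all }i\big)\ge\tfrac1{16}\big(\|v_0\|_2/\|v_n\|_2\big)^C .$$

*Proof.* Split the indices into at most $1+C\log(\|v_n\|_2/\|v_0\|_2)$ consecutive blocks, within each of which $\|v_i\|_2^2$ varies by a factor at most $1+2^{-14}$. Fix a block and let $v$ be its first vector.

For $i\le i'$, monotonicity gives $\|v_{i'}-v_i\|_2^2\le\|v_{i'}\|_2^2-\|v_i\|_2^2$. Compare with Brownian motion at the times $\|v_i\|_2^2-\|v\|_2^2$. Its expected maximum on $[0,x]$ is $\sqrt{2x/\pi}$, so Gaussian comparison gives
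$$\mathbb E\max_{i\in\text{block}}\langle v_i-v,\sigma\rangle\le\|v\|_2/128 .$$
This maximum is nonnegative, so it exceeds $\|v\|_2/4$ with probability at most $1/32$.

Since $\mathbb E\langle v,\sigma\rangle^4\le3\|v\|_2^4$, the Paley–Zygmund inequality and symmetry give $\mathbb P(\langle v,\sigma\rangle\le-\|v\|_2/2)\ge3/32$. Thus the required inequalities hold throughout the block with probability at least $1/16$. For each block this is a decreasing event in $\sigma$, and Harris's inequality combines the blocks. $\blacksquare$

**Reduction to the window.** Let $Y_l=-1,0,1$ according as sample $l$ at $z$ is $z^-,z,z^+$, and put $I_l=|Y_l|$. The process $X_t=2\xi_t/H$ starts at $0$, stays in $[-1,1]$, and satisfies
$$X_t=(1-\eta_t)X_{t-1}+\gamma\sum_l\alpha_{t,l}\big[Y_l+(1-I_l)X_{t-1}\big].\tag{10}$$
The right side is nondecreasing in $X_{t-1}$ and in every $Y_l$.

By symmetry, $\mathbb P(X_{t_0}\le0)\ge1/2$. On this event, $X$ stays below the process restarted from $0$ at time $t_0$. By Harris's inequality, it suffices to treat the restarted process, at the cost of a factor $1/2$ in probability. So assume $X_{t_0}=0$.

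Let $\nu=k/H\in[10^{-5}/2,10^{-5}]$, and put
$$A_l=\sum_{t_0<t\le T}\alpha_{t,l},\qquad A_l'=\sum_{t_0<t\le t_1}\alpha_{t,l}.$$
Then $\sum_lA_l\le10k$ and $\sum_lA'_l\ge k$. Call $l$ *heavy* if $A_l>1/4$ and *light* otherwise. There are at most $40k$ heavy indices.

**Case 1: $\sum_{l\text{ heavy}}A'_l\ge k/2$.** Some $l$ has $A'_l\ge1/80$. By Markov's inequality, the event
$$Y_l=-1,\qquad\sum_{i\ne l}A_iI_i\le20\nu$$
has probability at least $1/(4H)$. Let $q_t^\pm=\sum_i\alpha_{t,i}\mathbf 1\{Y_i=\pm1\}$. From (10),
$$1+X_t\le(1-\gamma q_t^-)(1+X_{t-1})+\eta_t/H+2q_t^+ .$$
On the event, $1+X_t\le e^{-\gamma/80}+50\nu\le1-1/400$ for all $t\in[t_1,T]$. This proves the bound in Case 1.

**Case 2: $\sum_{l\text{ light}}A'_l\ge k/2$.** Define
$$\mathcal G=\Big\{\sum_lA_lI_l\le\tfrac12,\ \ \sum_lI_l\le1+\tfrac{4N}H\Big\},\qquad Z=\sum_lA'_lI_l .$$
For light $l$, Markov's inequality gives $\mathbb P(\mathcal G\mid I_l=1)\ge1-40\nu-1/4\ge1/2$. Hence $\mathbb E[Z\mathbf 1_{\mathcal G}]\ge\nu/4$. Since $Z\le1/2$ on $\mathcal G$, it follows that
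$$\mathbb P(\mathcal G\cap\{Z\ge\nu/8\})\ge\nu/4 .$$

Condition on any pattern $(I_l)$ in this event. Then $Y_l=I_l\sigma_l$ with independent uniform signs. Put
$$\Gamma_t=\prod_{t_0<u\le t}\Big(1-\frac{\eta_u}H-\gamma\sum_l\alpha_{u,l}I_l\Big).$$
On $\mathcal G$, we have $1\ge\Gamma_t\ge1-10\nu-1/2\ge1/4$. Solving (10) gives
$$X_t=\Gamma_t\langle v_t,\sigma\rangle,\qquad v_{t,l}=\gamma I_l\sum_{t_0<u\le t}\alpha_{u,l}/\Gamma_u .$$
The vectors $v_t$ are nonnegative and nondecreasing in $t$, with $v_{t_1,l}\ge I_lA'_l/2$ and $v_{T,l}\le4I_lA_l$. By the definition of $\mathcal G$ and the Cauchy–Schwarz inequality,
$$\|v_T\|_2\le\|v_T\|_1\le2,\qquad\|v_{t_1}\|_2\ge\frac{\nu}{16\sqrt{1+4N/H}} .$$
Apply Lemma 5 to $v_{t_1},\dots,v_T$. With conditional probability at least $\frac1{16}(\|v_{t_1}\|_2/\|v_T\|_2)^C$, we have $X_t\le-\|v_{t_1}\|_2/16$ throughout $[t_1,T]$. This proves the bound in Case 2.

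**The basic schedules.** Under the stated conditions all indices are light, so Case 2 applies. For streaming, $\|v_T\|_2^2\le8\eta$ and $\|v_{t_1}\|_2^2\ge\eta Z/4\ge\eta\nu/32$. For replay, $A_l\le10A'_l$, so $\|v_T\|_2\le80\|v_{t_1}\|_2$. In both cases the ratio of the norms is bounded, and the probability is at least a universal constant. $\blacksquare$
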